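\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hmat}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Petermann factor of chaotic cavities\\ from a row expansion of the determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-orthogonal cavity modes broaden a laser line by the Petermann factor $K$. For a chaotic cavity with broken time-reversal symmetry and $N$ scattering channels, Schomerus, Frahm, Patra, and Beenakker obtained the mean of $K$ as a function of the decay rate from a supersymmetric integral. We give an elementary proof of their formula. It holds at the band center of the Gaussian unitary ensemble in the limit of large matrices, for any fixed $N$, any transmission probabilities, and any decay rate on the scale of the mode spacing. The proof consists of a change of variables, a row expansion of a determinant, and an integration by parts. The only random-matrix result that it quotes is the sine-kernel limit of the closed cavity. The Fyodorov-Sommers distribution of decay rates follows along the way. In a separate argument, which starts from the known joint distribution of the poles, we prove the single-channel distribution of $K$ in the limit of vanishing decay rate, with and without time-reversal symmetry.
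\end{abstract}

\section{Introduction}

Spontaneous emission sets a lower bound on the linewidth of a laser \cite{ST}. When light can leave the cavity, the modes are no longer orthogonal, and the bound is raised by the Petermann factor $K\ge1$ \cite{Pet}. In a cavity with chaotic scattering $K$ varies from mode to mode, so one asks for its statistics at a given decay rate $\Gamma$.

This question was addressed with random-matrix theory by Schomerus, Frahm, Patra, and Beenakker \cite{SFPB}. Their central result is the mean of $K$ for any number $N$ of scattering channels and any $\Gamma$, in the case of broken time-reversal symmetry. It is built from the two functions $\F_1$ and $\F_2$ whose product is the distribution of decay rates found by Fyodorov and Sommers \cite{FS}. The derivation writes a regularized ratio of determinants as an integral over supermatrices, passes to a saddle-point manifold, expands in the Grassmann variables of Efetov's parameterization, and then removes the regulator. Ref.~\cite{SFPB} also gives the full distribution of $K$ for $N=1$ and small $\Gamma$.

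Later work found other routes for $N=1$. Fyodorov and Mehlig \cite{FM} obtained the mean of $K$, and Fyodorov and Osman \cite{FO} its distribution at any $\Gamma$, from the fact that $K$ is then a function of the poles of the scattering matrix alone. This fact is special to one channel. For general $N$ we know of no derivation other than the supersymmetric one. (Ref.~\cite{review} is a recent review.)

Here we prove the formula for general $N$ without anticommuting variables, saddle points, or a regulator. Two of our tools are borrowed. The first is to use an eigenvector as an integration variable. This is the partial Schur decomposition \cite{EKS}, which Fyodorov applied to eigenvector overlaps in the Ginibre ensembles \cite{F18,F25}. It leads to averages of determinants of a smaller matrix. A related reduction, followed by a Grassmann integration, was used by Fyodorov and Khoruzhenko for the correlations of the poles \cite{FK}. The second tool is the expansion of a determinant along a row and a column, which G\"otze and K\"osters used for Hermitian Wigner matrices \cite{GK}.

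What we add is the following observation. The mean square of a row of the adjugate matrix, which determines $K$, is proportional to the mean conditional variance of the determinant, and it does not depend on how strongly the corresponding channel is open. One identity therefore gives both the Petermann factor and the effect of opening one more channel. All averages reduce in this way to those of the closed cavity.

We define the model in Section~\ref{sec:model}. The many-channel formula is stated and proved in Section~\ref{sec:many}. Section~\ref{sec:single}, which is not needed for that proof, treats the single-channel distribution for $\Gamma\to0$. We conclude in Section~\ref{sec:disc}. Two averages for the closed cavity are collected in the appendices.

\section{Petermann factor and poles of the scattering matrix}
\label{sec:model}

The closed cavity is described by an $M\times M$ Hermitian matrix $H$ with distribution
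\begin{equation}
P(H)\propto\exp\left(-\tfrac14\beta M\tr H^2\right).
\label{PH}
\end{equation}
It is real if time-reversal symmetry is preserved ($\beta=1$) and complex if it is broken ($\beta=2$). At the band center the mean mode spacing is $\Delta=\pi/M$. By a \emph{Gaussian matrix} of some other dimension we mean a matrix with distribution (\ref{PH}), with the same $M$ in the exponent. Its off-diagonal elements thus always have variance $1/M$.

The open cavity has effective Hamiltonian and scattering matrix
\begin{equation}
\hmat=H-iWW^\dagger,\qquad S(\omega)=1-2iW^\dagger(\omega-\hmat)^{-1}W .
\end{equation}
The fixed $M\times N$ matrix $W$ is $\sqrt\pi$ times that of Ref.~\cite{SFPB}. By the invariance of $P(H)$ we may take $W_{mn}=\sqrt{w_n}\,\delta_{mn}$ with $w_n>0$. Channel $n$ has transmission probability $T_n=4w_n(1+w_n)^{-2}$, and we define
\begin{equation}
g_n=\frac{2}{T_n}-1=\frac{1+w_n^2}{2w_n}\ge1 .
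\end{equation}

The eigenvalues of $\hmat$ are almost surely simple, because the discriminant is a polynomial in $H$ that is nonzero for diagonal $H$ with distinct entries. An eigenvalue $z=\Omega-i\Gamma/2$ with right and left eigenvectors $r$ and $l$ has Petermann factor
\begin{equation}
K=\frac{|l|^2|r|^2}{|l^\dagger r|^2}.
\label{Kdef}
\end{equation}
We measure its position in units of the mode spacing,
\begin{equation}
z=\frac{x-iy}{2M},\qquad x=\frac{2\pi\Omega}{\Delta},\qquad y=\frac{\pi\Gamma}{\Delta}.
\end{equation}
Let $\rho(x,y)\,dx\,dy/2\pi$ be the mean number of eigenvalues in $dx\,dy$, and let $\mathcal O(x,y)\,dx\,dy/2\pi$ be the mean of the sum of their Petermann factors. The mean Petermann factor at given $\Omega$ and $\Gamma$ is
\begin{equation}
\langle K\rangle_{\Omega,\Gamma}=\mathcal O(x,y)/\rho(x,y).
\end{equation}

\section{Many scattering channels}
\label{sec:many}

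\subsection{Mean Petermann factor}

For $y>0$ we define
\begin{align}
\F_1(y)&=\int_{s_n>0}d^Ns\;\delta\Bigl(y-\sum_n s_n\Bigr)\,e^{-\sum_ng_ns_n},
\label{F1}\\
\F_2(y)&=\frac12\int_{-1}^1d\lambda\;e^{-\lambda y}\prod_{n=1}^N(g_n+\lambda)
=\prod_{n=1}^N(g_n-\partial_y)\,\frac{\sinh y}{y}.
\label{F2}
\end{align}
Both are positive. The first is the convolution of the $N$ exponentials $e^{-g_ns}$, so its Fourier transform is $\prod_n(g_n-ik)^{-1}$, which is how it is defined in Refs.~\cite{SFPB,FS}.

The result to be proved is the following. \emph{Let $\beta=2$, and fix $N\ge1$ and $w_1,\dots,w_N>0$. As $M\to\infty$,}
\begin{align}
\rho(x,y)&\to\F_1(y)\F_2(y),
\label{rho}\\
\langle K\rangle_{\Omega,\Gamma}&\to1-\frac{2}{\F_1(y)\F_2(y)}\int_0^ydy'\,\F_1(y')\,\F_2'(y'),
\label{main}
\end{align}
\emph{uniformly for $(x,y)$ in compact subsets of the half plane $y>0$.} Eq.~(\ref{main}) is the formula of Sec.~IV\,B of Ref.~\cite{SFPB}, and Eq.~(\ref{rho}) is the distribution of Ref.~\cite{FS}. The proof occupies the next four subsections.

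\subsection{Elimination of one mode}

Let $v$ be a unit vector. In an orthonormal basis whose first element is $v$ we write
\begin{equation}
W=\begin{pmatrix}a^\dagger\\ W'\end{pmatrix},\qquad a=W^\dagger v,\qquad b=W'a .
\end{equation}
The first column of $WW^\dagger$ is then $(|a|^2,b)$. Hence $v$ is a right eigenvector of $\hmat$ if and only if
\begin{equation}
H=\begin{pmatrix}\Omega&-ib^\dagger\\ ib&H'\end{pmatrix},\qquad
\hmat=\begin{pmatrix}z&-2ib^\dagger\\0&H'-iW'W'^\dagger\end{pmatrix},\qquad z=\Omega-i|a|^2,
\label{schur}
\end{equation}
with $\Omega$ real and $H'$ Hermitian, but otherwise arbitrary. We abbreviate $X=z-H'+iW'W'^\dagger$. The left eigenvector is the row $(1,-2ib^\dagger X^{-1})$, so that
\begin{equation}
|\det X|^2\,(K-1)=4\,|b^\dagger\adj X|^2,
\label{Kadj}
\end{equation}
where $\adj X=X^{-1}\det X$ is the adjugate matrix.

We now use $\Omega$, $H'$, and the direction of $v$ as integration variables. They cover each $H$ once for every eigenvalue of $\hmat$. To find the Jacobian, we differentiate $\hmat v=zv$ with $dv\perp v$ and project onto $v^\perp$. This shows that the lower left block of $dH$ is $X\,dv$. The two diagonal blocks of $dH$ are $d\Omega$ and $dH'$, up to terms linear in $dv$. The Jacobian matrix is therefore triangular, with determinant $|\det X|^2$.

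Since $\tr H^2=\Omega^2+2|b|^2+\tr H'^2$, we obtain for every measurable $\phi\ge0$ the exact relation
\begin{equation}
\Bigl\langle\sum_j\phi(z_j,K_j)\Bigr\rangle
=C\int d\Omega\,\Bigl\langle e^{-M\Omega^2/2-M|b|^2}\,|\det X|^2\,\phi(z,K)\Bigr\rangle_{v,H'} .
\label{count}
\end{equation}
Here $v$ is uniform on the unit sphere, and $H'$ is an independent Gaussian matrix of dimension $M-1$. The constant
\begin{equation}
C=\sqrt{\frac{M}{2\pi}}\left(\frac M\pi\right)^{M-1}\frac{\pi^{M-1}}{(M-1)!}
\label{C}
\end{equation}
is the Gaussian normalization of the first column of $H$ times the volume of the space of directions. It cancels from $\langle K\rangle_{\Omega,\Gamma}$.

\subsection{Opening the channels one by one}

We need the averages of $|\det X|^2$ and $|b^\dagger\adj X|^2$. In this subsection $H$ is a Gaussian matrix of dimension $m$, with $M-m$ fixed, and
\begin{equation}
X=z-H+i\diag(w_1,\dots,w_N,0,\dots,0).
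\end{equation}
The real numbers $x$, $y$, and $w_n\ge0$ are treated as independent variables. We define
\begin{equation}
D=\frac1c\bigl\langle|\det X|^2\bigr\rangle,\qquad
G_n=\frac1{Mc}\bigl\langle|e_n^\dagger\adj X|^2\bigr\rangle ,
\end{equation}
where $e_n$ is the $n$-th basis vector and $c$ is the mean squared determinant of a Gaussian matrix of dimension $M-1$. We claim that for $M\to\infty$
\begin{align}
D&\to\prod_{k=1}^N(1+w_k^2-2w_k\partial_y)\,\frac{\sinh y}{y},
\label{Dlim}\\
G_n&\to(1-\partial_y^2)\prod_{k\ne n}(1+w_k^2-2w_k\partial_y)\,\frac{\sinh y}{y}\qquad(n\le N).
\label{Glim}
\end{align}
The convergence holds together with all derivatives in $x$ and $y$, uniformly for bounded $x$, $y$, $w_k$. For $N=0$, Eq.~(\ref{Dlim}) is the sine-kernel limit of the closed cavity, recalled in Appendix~\ref{app:sine}. We proceed by induction on $N$.

Let $Y$ be the matrix $X$ without its $n$-th row and column. Write $h=H_{nn}$, and let $u$ be the rest of the $n$-th column of $H$. With the index $n$ listed first,
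\begin{align}
\det X&=(z+iw_n-h)\det Y-u^\dagger(\adj Y)\,u,\\
e_n^\dagger\adj X&=(\det Y,\;u^\dagger\adj Y).
\label{row}
\end{align}
We average over $h$ and $u$ at fixed $Y$. For any matrix $Q$, the form $u^\dagger Qu$ has mean $M^{-1}\tr Q$ and variance $M^{-2}\tr QQ^\dagger$. Moreover $\tr\adj Y=\partial_z\det Y$. The determinant of $X$ thus has
\begin{align}
\text{mean}&=(z+iw_n-M^{-1}\partial_z)\det Y,\\
\text{variance}&=M^{-1}|\det Y|^2+M^{-2}\tr\bigl[(\adj Y)(\adj Y)^\dagger\bigr]
=M^{-1}\bigl\langle|e_n^\dagger\adj X|^2\bigr\rangle_{h,u}.
\end{align}
We add the variance to the squared modulus of the mean and average over $Y$. Because $\det Y$ is analytic in $z$, the result is
\begin{equation}
D=G_n+(z+iw_n-M^{-1}\partial_z)(\bar z-iw_n-M^{-1}\partial_{\bar z})\,D^{(n)},
\label{key}
\end{equation}
with $D^{(n)}=\langle|\det Y|^2\rangle/c$.

Both $D^{(n)}$ and $D|_{w_n=0}$ refer to a cavity with $N-1$ channels. By the induction hypothesis they converge, with their derivatives, to the same function $f(y)$. Since $z\to0$ and $M^{-1}\partial_z=\partial_x+i\partial_y$, the last term of Eq.~(\ref{key}) converges to $(w_n-\partial_y)^2f$.

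According to Eq.~(\ref{row}), $G_n$ does not depend on $w_n$. We may therefore read it off from Eq.~(\ref{key}) at $w_n=0$, and then substitute it back at general $w_n$:
\begin{equation}
G_n\to(1-\partial_y^2)f,\qquad
D\to(1-\partial_y^2)f+(w_n-\partial_y)^2f=(1+w_n^2-2w_n\partial_y)f .
\end{equation}
This completes the induction.

For positive $w_k$ we set $\Lambda=\prod_k2w_k$ and write the two limits as
\begin{equation}
D\to\Lambda\F_2,\qquad 2w_nG_n\to\Lambda B_n,\qquad
B_n(y)=\frac12\int_{-1}^1d\lambda\,(1-\lambda^2)\,e^{-\lambda y}\prod_{k\ne n}(g_k+\lambda).
\label{DG}
\end{equation}
Different rows of $\adj X$ are orthogonal on average, since changing the sign of one basis vector does not affect the distribution of $X$. For any $b=\sum_{n\le N}b_ne_n$ we thus have
\begin{equation}
\bigl\langle|b^\dagger\adj X|^2\bigr\rangle=Mc\sum_n|b_n|^2G_n .
\label{bG}
\end{equation}

\subsection{Average over the wave function}

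We return to Eq.~(\ref{count}) and introduce the rescaled partial decay rates
\begin{equation}
s_n=2M|a_n|^2=2Mw_n|v_n|^2,\qquad \sum_ns_n=y .
\end{equation}
For bounded $y$ they range over a bounded set, and all limits in this subsection are uniform on that set.

The joint density of $|v_1|^2,\dots,|v_N|^2$ is $\frac{(M-1)!}{(M-N-1)!}(1-\sum_n|v_n|^2)^{M-N-1}$. The density of the $s_n$ therefore tends to $\Lambda^{-1}\exp(-\sum_ns_n/2w_n)$. With $\hat w=\diag(w_1,\dots,w_N)$ we have $W'^\dagger W'=\hat w-aa^\dagger$, so that
\begin{equation}
M|b|^2=M\bigl(a^\dagger\hat wa-|a|^4\bigr)\to\tfrac12\sum_nw_ns_n .
\end{equation}
Also $M\Omega^2\to0$. Together, the density of the $s_n$ and the exponential in Eq.~(\ref{count}) tend to
\begin{equation}
\Lambda^{-1}\exp\Bigl(-\sum_ng_ns_n\Bigr).
\label{weight}
\end{equation}

It remains to average over $H'$. Let $w_n'$ and $f_n$ be the eigenvalues and orthonormal eigenvectors of $\hat w-aa^\dagger$, labeled so that $|w_n'-w_n|\le|a|^2=y/2M$. The vectors $W'f_n/\sqrt{w_n'}$ are orthonormal, and we take them as the first $N$ basis vectors of $v^\perp$. Then $X$ has the form of the previous subsection, with couplings $w_n'$, and $|b_n|^2=w_n'|f_n^\dagger a|^2$. Eqs.~(\ref{Kadj}), (\ref{DG}), and (\ref{bG}) give
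\begin{align}
c^{-1}\bigl\langle|\det X|^2\bigr\rangle_{H'}&=\Lambda\F_2+o(1),
\label{av1}\\
c^{-1}\bigl\langle|\det X|^2(K-1)\bigr\rangle_{H'}&=\Lambda\sum_n2M|f_n^\dagger a|^2B_n+o(1)
=\Lambda\sum_ns_nB_n+o(1).
\label{av2}
\end{align}
The last step is valid also when some of the $w_n$ coincide. Indeed, $B_n$ depends on $n$ only through $w_n$, so $B_n=p(w_n)$ for an interpolating polynomial $p$. Up to $o(1)$, the first sum equals $2Ma^\dagger p(\hat w-aa^\dagger)a$, and hence $2Ma^\dagger p(\hat w)a$, which is the second sum.

We insert Eqs.~(\ref{weight})--(\ref{av2}) into Eq.~(\ref{count}), with $d\Omega=\Delta\,dx/2\pi$. The prefactor $\Delta Cc$ tends to $1$ (Appendix~\ref{app:sine}). Integration over the $s_n$ at fixed sum $y$ yields
\begin{equation}
\rho\to\F_1\F_2,\qquad \mathcal O-\rho\to\sum_nA_nB_n,
\label{AB}
\end{equation}
where $A_n(y)$ is the integral (\ref{F1}) with an extra factor $s_n$. This proves Eq.~(\ref{rho}).

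\subsection{Sum over the channels}

Since $se^{-g_ns}$ is the convolution of $e^{-g_ns}$ with itself, $A_n$ is the convolution of $\F_1$ with $e^{-g_ns}$. Thus
\begin{equation}
A_n(0)=0,\qquad A_n'=\F_1-g_nA_n,\qquad \sum_nA_n=y\F_1 .
\end{equation}
Let $B$ be defined as $B_n$ in Eq.~(\ref{DG}), but with the full product $\prod_k(g_k+\lambda)$. Then
\begin{equation}
B_n'=g_nB_n-B,\qquad \sum_nB_n=yB-2\F_2' .
\end{equation}
The second relation is an integration by parts in $\lambda$, because $\sum_n\prod_{k\neq n}(g_k+\lambda)$ is the derivative of the full product. It follows that
\begin{equation}
\frac{d}{dy}\sum_nA_nB_n=\F_1\sum_nB_n-B\sum_nA_n=-2\F_1\F_2' .
\end{equation}
We integrate from $0$ to $y$ and substitute into Eq.~(\ref{AB}). This proves Eq.~(\ref{main}).

\subsection{Equivalent channels}

If all $g_n$ equal $g=2/T-1$, then $\sum_nA_nB_n=y\F_1B_1$. The limit (\ref{main}) takes the form
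\begin{equation}
\langle K\rangle_{\Omega,\Gamma}=1+y\,
\frac{\int_{-1}^1d\lambda\,(1-\lambda^2)\,e^{-\lambda y}(g+\lambda)^{N-1}}
{\int_{-1}^1d\lambda\,e^{-\lambda y}(g+\lambda)^{N}} .
\end{equation}
The typical decay rate $\Gamma_0=NT\Delta/2\pi$ corresponds to $y=N/(g+1)$. With $\lambda=1-(g+1)t/\sqrt N$, the weight $e^{-\lambda y}(g+\lambda)^{N-1}$ is then proportional to $e^{\sqrt Nt}(1-t/\sqrt N)^{N-1}$. This is bounded by $e^{1-t^2/4}$ for $N\ge2$ and tends to $e^{-t^2/2}$. For $N\to\infty$ at fixed $T$ we recover the square-root law $\langle K\rangle_{\Omega,\Gamma_0}\sim T\sqrt{2N/\pi}$ of Ref.~\cite{SFPB}.

\section{Single scattering channel}
\label{sec:single}

\subsection{Probability distribution of the Petermann factor}

We now take $N=1$, with coupling $0<w\le1$ and transmission probability $T$, and allow for $\beta=1$ as well as $\beta=2$. We condition on an eigenvalue at $z=-i\Gamma/2$. \emph{If first $\Gamma\to0$ and then $M\to\infty$, the variable $\kappa=(K-1)\Delta/\Gamma T$ converges in distribution, and the limit has density}
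\begin{equation}
P(\kappa)\propto\kappa^{-2-3\beta/2}\int_{-\infty}^\infty d\xi\,
\frac{(1+\xi^2)^\beta}{(w^2+\xi^2)^{1+\beta}}
\exp\left(-\frac{\beta\pi w}{T\kappa}\,\frac{1+\xi^2}{w^2+\xi^2}\right).
\label{Pk}
\end{equation}
This is the distribution of Sec.~III\,D of Ref.~\cite{SFPB}, whose integration variable is $A=w/\pi\xi$.

\subsection{Limit of small decay rate}

The reduction to a smaller cavity follows Refs.~\cite{FM,FO}. It starts from the known joint density of the eigenvalues $z_1,\dots,z_M$ in the lower half plane \cite{jpdf,Kozhan}, which at fixed $w$ is proportional to
\begin{equation}
\delta\Bigl(w+\sum_j\im z_j\Bigr)\prod_{j<k}|z_j-z_k|^2\prod_{j,k}|z_j-\bar z_k|^{\beta/2-1}
\exp\Bigl(-\tfrac14\beta M\sum_j\re(z_j^2)\Bigr).
\label{jpdf}
\end{equation}

The imaginary parts of $r^\dagger\hmat r$ and $l^\dagger\hmat l$ give $2|W^\dagger r|^2=\Gamma|r|^2$ and $2|W^\dagger l|^2=\Gamma|l|^2$. The residue $-2iW^\dagger r\,l^\dagger W/l^\dagger r$ of $S$ thus has squared modulus $K\Gamma^2$, as noted in Ref.~\cite{SFPB}. For one channel $S(\omega)=\det(\omega-\hmat^\dagger)/\det(\omega-\hmat)$, so the eigenvalue $z=z_M$ has
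\begin{equation}
K=\prod_{j<M}\frac{|z-\bar z_j|^2}{|z-z_j|^2}.
\end{equation}

Let $H'$ be a Gaussian matrix of dimension $M-1$, and let $\hmat'=H'-iw'e_1e_1^\dagger$ with $w'=w-\Gamma/2$. By Eq.~(\ref{jpdf}), the remaining $z_j$ are distributed as the eigenvalues of $\hmat'$, reweighted by $|\det(z-\hmat')|^\beta K^{\beta/2-1}$. In terms of $\mathcal G=e_1^\dagger(z-H')^{-1}e_1$,
\begin{equation}
K=\left|\frac{1-iw'\mathcal G}{1+iw'\mathcal G}\right|^2=1+\frac{4w'\im\mathcal G}{|1+iw'\mathcal G|^2},
\qquad \im\mathcal G=\tfrac12\Gamma\,e_1^\dagger\bigl(H'^2+\tfrac14\Gamma^2\bigr)^{-1}e_1 .
\end{equation}
Since $K\ge1$, the weight is bounded by a polynomial in $H'$, and we may let $\Gamma\to0$ by dominated convergence. The weight becomes $|\det(H'-iwe_1e_1^\dagger)|^\beta$, and
\begin{equation}
\kappa\to\frac{2\pi w}{TMt\,(\xi^2+w^2)},\qquad
\xi=\frac1{e_1^\dagger H'^{-1}e_1},\qquad
t=\frac{(e_1^\dagger H'^{-1}e_1)^2}{e_1^\dagger H'^{-2}e_1}.
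\label{kxt}
\end{equation}

\subsection{Joint distribution of $\xi$ and $t$}

As in Section~\ref{sec:many}, we use an eigenvector as an integration variable. The matrix $H'-\xi e_1e_1^\dagger$ annihilates the unit vector $v\propto H'^{-1}e_1$, and $t=|v_1|^2$. We may thus write
\begin{equation}
H'=\xi e_1e_1^\dagger+V,
\end{equation}
where $Vv=0$ and $V$ is regarded as a Hermitian matrix on $v^\perp$, of dimension $k=M-2$. Up to a null set, $H'$ corresponds one-to-one to $\xi$, $V$, and the direction of $v$.

In a basis that starts with $v$, the upper left element of $dH'$ is $t\,d\xi$. The lower left block is $-V\,dv$ up to terms in $d\xi$, and the lower right block is $dV$ up to terms in $d\xi$ and $dv$. The Jacobian is therefore $t\,|\det V|^\beta$. With $e_\perp$ the projection of $e_1$ onto $v^\perp$, we also have
\begin{equation}
\det(H'-iwe_1e_1^\dagger)=(\xi-iw)\,t\det V,\qquad
\tr H'^2=\xi^2t(2-t)+\tr(V+\xi e_\perp e_\perp^\dagger)^2 .
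\end{equation}
Let $d_k$ be the determinant of the Gaussian matrix $V+\xi e_\perp e_\perp^\dagger$, and $d_{k-1}$ its principal minor orthogonal to $e_\perp$. Then $\det V=d_k-\xi(1-t)d_{k-1}$. The uniform measure for $v$ gives $t$ a density $\propto t^{\beta/2-1}(1-t)^{\beta k/2-1}$. Collecting these factors, we find for finite $M$
\begin{equation}
P(\xi,t)\propto t^{3\beta/2}(1-t)^{\beta k/2-1}(\xi^2+w^2)^{\beta/2}e^{-\beta M\xi^2t(2-t)/4}
\bigl\langle[d_k-\xi(1-t)d_{k-1}]^{2\beta}\bigr\rangle .
\end{equation}
A block decomposition of this kind also underlies Appendix~A of Ref.~\cite{SFPB}, where it is reached through Fourier and Gaussian integrals.

In Appendix~\ref{app:mom} we show that, coefficient by coefficient in $\xi$,
\begin{equation}
\bigl\langle(d_k-\xi d_{k-1})^{2\beta}\bigr\rangle\big/\bigl\langle d_k^{2\beta}\bigr\rangle\to(1+\xi^2)^\beta .
\label{mom}
\end{equation}
With $\tau=Mt$ the limit $M\to\infty$ is therefore
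\begin{equation}
P(\xi,\tau)\propto\tau^{3\beta/2}(\xi^2+w^2)^{\beta/2}(1+\xi^2)^\beta e^{-\beta\tau(1+\xi^2)/2}.
\label{Pxt}
\end{equation}
For large $M$ a multiple of the integrable function $[\tau(1+\xi^2)]^{3\beta/2}e^{-\beta\tau(1+\xi^2)/4}$ is a majorant, so the normalized densities converge as well. Replacing $\tau$ by $\kappa$ according to Eq.~(\ref{kxt}) gives Eq.~(\ref{Pk}).

At fixed $\xi$ the mean of $1/\tau$ in Eq.~(\ref{Pxt}) is $(1+\xi^2)/3$. The limiting distribution thus has mean
\begin{equation}
\langle\kappa\rangle=\frac{2\pi w}{3T}\,
\frac{\int d\xi\,(\xi^2+w^2)^{\beta/2-1}(1+\xi^2)^{-\beta/2}}
{\int d\xi\,(\xi^2+w^2)^{\beta/2}(1+\xi^2)^{-1-\beta/2}} .
\end{equation}
The ratio of integrals is $2/(1+w^2)$ for $\beta=2$. For $\beta=1$ it is the ratio of the complete elliptic integrals of the first and second kind with modulus $\sqrt{1-w^2}$. This gives the non-analytic behavior $\langle\kappa\rangle\sim(\pi/6)\ln(16/T)$ for $T\to0$ found in Ref.~\cite{SFPB}.

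\section{Discussion}
\label{sec:disc}

In the supersymmetric calculation, $\F_1$ and $\F_2$ arise from the non-compact and compact parts of the saddle-point manifold. Here each has a direct meaning. The function $\F_1$ is the weight of a sum of $N$ independent exponential partial decay rates. The function $\F_2$ is the mean squared determinant of the cavity from which one mode has been removed, and each open channel contributes one factor $g_n-\partial_y$ to it.

The proof also gives slightly more than Eq.~(\ref{main}). By Eqs.~(\ref{av1}) and (\ref{av2}), for $\beta=2$ and $M\to\infty$ the mean Petermann factor at given partial decay rates is $1+\sum_ns_nB_n(y)/\F_2(y)$.

We have not treated preserved time-reversal symmetry with $N\ge2$. For that case Ref.~\cite{SFPB} offers numerical results and a conjectured expression for $N=2$. The parameterization (\ref{schur}) does not carry over as it stands, because a complex change of basis does not keep $H$ real.

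\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\theequation}{\Alph{section}\arabic{equation}}

\section{Sine kernel of the closed cavity}
\label{app:sine}

We quote two classical facts. First, for a complex Gaussian matrix of dimension $m$ \cite{BH},
\begin{equation}
\langle\det(z-H)\det(z'-H)\rangle=\frac{\pi_{m+1}(z)\pi_m(z')-\pi_m(z)\pi_{m+1}(z')}{z-z'},
\label{CD}
\end{equation}
where $\pi_m(z)=M^{-m/2}\mathrm{He}_m(\sqrt Mz)$ is the monic Hermite polynomial. Second, for $m/M\to1$ and uniformly for bounded complex $\zeta$ \cite{Szego},
\begin{equation}
\frac{\pi_m(\zeta/M)}{\pi_m(0)}\to\cos\zeta\quad(m\text{ even}),\qquad
\frac{M\pi_m(\zeta/M)}{\pi_m'(0)}\to\sin\zeta\quad(m\text{ odd}).
\end{equation}

The value $c_m$ of Eq.~(\ref{CD}) at $z=z'=0$ is $M^{-m}(m!!)^2$ for odd $m$ and $M^{-m}(m-1)!!\,(m+1)!!$ for even $m$. By Stirling's formula $c_m\sim M^{-m}m!\sqrt{2m/\pi}$. With $c=c_{M-1}$ and $C$ from Eq.~(\ref{C}), it follows that $c_m/c\to1$ for fixed $M-m$, and that $\Delta Cc\to1$.

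At $z=\zeta/M$ and $z'=\zeta'/M$, Eq.~(\ref{CD}) divided by $c$ therefore tends to $\sin(\zeta-\zeta')/(\zeta-\zeta')$. These functions are entire in $\zeta$ and $\zeta'$. By Cauchy's formula the convergence is locally uniform also at $\zeta=\zeta'$, and it extends to all derivatives. Setting $z'=\bar z$, so that $\zeta-\zeta'=-iy$, we obtain Eq.~(\ref{Dlim}) for $N=0$.

\section{Derivation of Eq.~(\ref{mom})}
\label{app:mom}

Let $\delta_k=M^{k/2}d_k$. Expansion along a row and a column, together with rotational invariance, shows that the pair $(\delta_{k+1},\delta_k)$ is distributed as $(h\delta_k-r\delta_{k-1},\delta_k)$. Here $h$ is Gaussian with variance $2/\beta$, and $\beta r$ has a $\chi^2$ distribution with $\beta k$ degrees of freedom. They are independent of each other and of $(\delta_k,\delta_{k-1})$. This is the recursion of the tridiagonal model \cite{DE}.

Odd powers of $\xi$ drop out of Eq.~(\ref{mom}), because $P(H)=P(-H)$. We write $p_k=\langle\delta_k^{2\beta}\rangle$ and recall that $k/M\to1$.

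For $\beta=1$ we must show that $kp_{k-1}/p_k\to1$. The recursion gives $p_{k+1}=2p_k+k(k+2)p_{k-1}$, with $p_0=1$ and $p_1=2$. By induction $k+1\le p_k/p_{k-1}\le k+2$, which suffices.

For $\beta=2$ we also need $q_k=\langle\delta_k^2\delta_{k-1}^2\rangle$, and we must show that $k^2p_{k-1}/p_k\to1$ and $3kq_k/p_k\to1$. Now
\begin{align}
p_{k+1}&=3p_k+6k(k+1)q_k+k(k+1)(k+2)(k+3)p_{k-1},\\
q_{k+1}&=p_k+k(k+1)q_k,
\end{align}
with $p_0=q_1=1$ and $p_1=3$. Let $\mu$ be the odd one and $\nu$ the even one of the numbers $k$, $k+1$. We claim that
\begin{equation}
p_k=\mu(\mu+2)\,p_{k-1},\qquad 3q_k=(\mu+2)\,p_{k-1}.
\label{ratios}
\end{equation}
This is true for $k=1$. If it is true for $k$, then
\begin{equation}
p_{k+1}/p_k=3+2\nu+\nu(\nu+2)=(\nu+1)(\nu+3),\qquad 3q_{k+1}/p_k=\nu+3 .
\end{equation}
Since $\nu+1$ is the odd one of $k+1$, $k+2$, this is the claim for $k+1$. Both limits follow from Eq.~(\ref{ratios}).

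\end{document}
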